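# Learning to Cache Against a Moving Benchmark: The Exact Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, for large caches, how much an online policy must lose against a clairvoyant that may write $S$ files into its cache during $T$ requests. The policy may also be charged $\kappa\ge0$ for each file it writes. For a cache that fits $C$ of $N$ files, we show that the minimax regret is $(1+o(1))\,T\,\Psi_\kappa(C/N,S/T)$, where $\Psi_\kappa$ is given explicitly by a renewal function. The result holds as $C$, $S/C$ and $T/((1+\kappa)C)$ grow, and is uniform across the sublinear and linear regimes. We first prove the lower bound, with an adversary that either repeats its last request or picks a file uniformly. We then match it with the *Renewal Mirror Ascent* (RMA) policy. Finally, we obtain the exact trade-off between competitive ratio and loss per request, and identify when Online Gradient Ascent is optimal including the constant.

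## I. Introduction

Paschos, Destounis, Vigneri and Iosifidis [1] analyzed the *Online Gradient Ascent* (OGA) caching policy against the best static configuration. They also ran it with a fixed stepsize on requests of changing popularity, and observed that it can be read both as a regularized LFU and, for a large step, as a variant of LRU. Static regret selects one stepsize and does not explain the others. This suggests a question: *which problem does this family of policies solve, and is it the best family for that problem?*

We show that the inverse stepsize is a price on the writes of a moving benchmark. The optimal family keeps OGA's mechanism of promoting the requested file and demoting all files equally, but passes the result through a particular nonlinear map. OGA is its limiting form.

### A. Background and Related Work

OGA has static regret at most $\sqrt{2CT}$ [1], and for $N\ge2C$ every policy has regret asymptotically at least $\sqrt{CT/(2\pi)}$ [2]. Other mirror maps are studied in [3]. With a write cost $\kappa$, static regret $\tilde O(\sqrt{(1+\kappa)CT})$ is achievable [4]. The policy of [5] has a logarithmic competitive ratio and low regret on every interval.

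Moving benchmarks go back to [6], [7], and order-optimal bounds for general convex losses appear in [8]. Recent work adds switching costs [9] or a movement budget [10] for the learner. For caching, the argument of [7] gives regret $\sqrt{(2+4\kappa)(S+C)T}$ (Proposition 1), which is the best prior guarantee we know of. General lower bounds do not apply, because a caching adversary can only present one nonnegative unit vector per slot. We know of no published determination of the leading constant.

We borrow several tools. Storing a fraction that is a function of a dual variable is the template of primal-dual paging [11]; see [12] for its connection to regret. Our function $W_a$ is the classical scale function of a dam [13], and the pathwise identity in Lemma 3 is a form of the known description of truncated variation [14]. Relaxing a capacity constraint to its average is in the spirit of [15]. The coefficient $\kappa+1/2$ also arises in the continuous-time analysis of switching costs in [16].

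### B. Methodology and Contributions

We solve the clairvoyant's problem for one file under random bursts of requests. The solution yields both the adversary and the potential function of the policy. Our contributions are as follows.

- *Exact regret.* We find the large-cache minimax regret as a function of the cache fraction, the benchmark's write rate and the policy's write cost (Corollary 1).
- *An optimal policy.* RMA is deterministic, writes only data that was just missed, and has a guarantee for all $N,C,T$ (Theorem 2). Not knowing $S$ costs a lower-order term.
- *Ratio versus additive loss.* For every competitive ratio $a\ge1$ and every pair of write prices, we find the least possible additional loss per request (Theorem 3).
- *Optimality of OGA.* If $C\le N/2$ and the benchmark moves slowly, OGA attains the optimal constant, also among policies with a write budget (Corollaries 2 and 3).

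## II. System Model

We use the hit-ratio model of [1]. The library has $N$ files, the cache fits an integer number $C<N$ of them, and $\gamma=C/N$. In slot $t$, a possibly randomized policy $\sigma$ uses the past requests to choose
$$y_t\in\mathcal Y=\Big\{y\in[0,1]^N:\ \sum_n y^n\le C\Big\}.$$
It then sees the request $x_t$, a standard basis vector. A *schedule* $y\in\mathcal Y^T$ has misses and writes
$$L(y)=\sum_{t=1}^T\big(1-\langle x_t,y_t\rangle\big),\qquad F(y)=\sum_{t=2}^T\sum_n(y_t^n-y_{t-1}^n)^+ .$$

**Definition 1 (Regret).** For a budget $S\ge0$ and a write cost $\kappa\ge0$,
$$R_T(\sigma;S,\kappa)=\max_{P(x_1,\dots,x_T)}\mathbb E\Big[L(y)+\kappa F(y)-\min_{u:\,F(u)\le S}L(u)\Big].$$
The minimax regret is $R_T^*(S,\kappa)=\inf_\sigma R_T(\sigma;S,\kappa)$.

The regret of [1] is the case $S=\kappa=0$. Throughout, we write
$$s=S/T,\qquad \mu=1+\kappa,\qquad p=\kappa/\mu,\qquad \nu=\kappa+\tfrac12 .$$

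**Regret of OGA.** OGA sets $y_{t+1}=\Pi_{\mathcal Y}(y_t+\eta x_t)$, where $\Pi_{\mathcal Y}$ is the Euclidean projection. We start it at $y_1=0$. The following adapts [7].

> **Proposition 1.** OGA writes at most $\eta$ per slot, and $R_T(\mathrm{OGA};S,\kappa)\le (S+C)/\eta+\nu\eta T$.

*Proof.* Projecting a nonnegative vector increases no coordinate, which gives the first claim. By non-expansiveness,
$$\eta\langle x_t,u_t-y_t\rangle\le\tfrac12\big(\|y_t\|^2-\|y_{t+1}\|^2\big)+\langle u_t,y_{t+1}-y_t\rangle+\tfrac12\eta^2 .$$
The first terms on the right sum to at most zero. Summation by parts bounds the sum of the second terms by $\langle u_1,\mathbf 1\rangle+\sum_{t\ge2}\langle u_t-u_{t-1},\mathbf 1-y_t\rangle\le C+S$. Divide by $\eta$ and add the write cost $\kappa\eta T$. ∎

**The Regret Function.** Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. with density $p^{\lfloor z\rfloor}/\mu$ on $z\ge0$, where $0^0=1$. Thus $\zeta$ is a uniform variable on $[0,1]$ plus an independent geometric variable of mean $\kappa$. It has $\mathbb E\zeta=\nu$ and $\mathbb E\zeta^2=2\nu^2-1/6$. For $a\ge1$ and $z\ge0$ define
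$$W_a(z)=\sum_{k\ge0}a^k\,\mathbb P(\zeta_1+\dots+\zeta_k\le z).$$
The $k$-th term is at most $(az/\mu)^k/k!$. Hence $W_a$ is continuous and increasing, $W_a(0)=1$, $W_a(z)\le e^{az/\mu}$, and
$$W_a(z)=1+a\,\mathbb E\big[W_a(z-\zeta);\ \zeta\le z\big].\tag{1}$$
For $\kappa=0$ it is Erlang's expression from the M/D/1 queue,
$$W_a(z)=\sum_{k=0}^{\lfloor z\rfloor}\frac{(-a(z-k))^k}{k!}\,e^{a(z-k)} .$$
Writing $b=1-1/a$, we define
$$\Psi_\kappa(\gamma,s)=\inf_{a\ge1,\ \lambda>0}\Big\{\lambda s+\frac1{aW_a(\lambda)}+b(1-\gamma)\Big\}.\tag{2}$$
Its behavior for small $s$ is governed by
$$\chi(\gamma)=\inf_{z>0}z\varphi(z),\qquad \varphi(z)=1-\gamma+\frac1{e^z-1}.$$
Since $z\varphi(z)=(\frac12-\gamma)z+\frac z2\coth\frac z2$, we have $\chi=1$ for $\gamma\le1/2$ and $0<\chi<1$ for $1/2<\gamma<1$.

**Lemma 1.** *Let $0\le\gamma<1$ and $s>0$.*

*(i) $\Psi_\kappa(\gamma,s)\le1-\gamma$, with equality if $\mu s\ge1$. Also $(1-\gamma)\Psi_\kappa(0,s)\le\Psi_\kappa(\gamma,s)\le\Psi_\kappa(0,s)$.*

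*(ii) $2\sqrt{\chi\nu s}-5\nu s/(1-\gamma)\le\Psi_\kappa(\gamma,s)\le2\sqrt{\chi\nu s}$.*

*(iii) If $\mu s\le1$, then $(1-\gamma)\sqrt{\mu s}/8\le\Psi_\kappa(\gamma,s)\le2\sqrt{\mu s}$.*

*Proof.* (i) For the upper bound, let $a\to\infty$ and $\lambda\to0$. For equality, use $1/(aW_a(\lambda))\ge e^{-a\lambda/\mu}/a\ge1/a-\lambda/\mu$. The remaining inequalities hold term by term in (2).

(ii) By continuity we may restrict to $a>1$. Parametrize $a$ by $\theta>0$ through $a\,\mathbb Ee^{-\theta\zeta}=1$, so that $b=\mathbb E[1-e^{-\theta\zeta}]$. The bounds $z/(1+z)\le1-e^{-z}\le z$, Cauchy–Schwarz and $\mathbb E\zeta^2\le2\nu^2$ give
$$\frac{\theta\nu}{1+2\theta\nu}\le b\le\theta\nu .$$
The function $\omega_c(z)=(e^{\theta(z+c)}-1)/(a-1)$ satisfies $\omega_c(z)=1+a\,\mathbb E\,\omega_c(z-\zeta)$. For $c=0$, the event $\{\zeta>z\}$ makes a nonpositive contribution to this expectation. For $c=3\nu$ its contribution is nonnegative by Jensen's inequality, since $\mathbb E[\zeta-z\mid\zeta>z]\le1+\nu\le3\nu$.

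So $\omega_0$ is a subsolution and $\omega_{3\nu}$ a supersolution of (1). On iterating, the remainder vanishes by the factorial bound above, and we get $\omega_0\le W_a\le\omega_{3\nu}$. Therefore $Q=1/(aW_a(\lambda))+b(1-\gamma)$ satisfies
$$b\,\varphi(\theta(\lambda+3\nu))\le Q\le b\,\varphi(\theta\lambda).$$
The right side gives $\inf_\theta Q\le\chi\nu/\lambda$, and optimizing $\lambda$ proves the upper bound. The left side gives
$$\frac1Q\le\frac{\lambda+3\nu}{\chi\nu}+\frac2{1-\gamma}\le\frac{\lambda+5\nu/(1-\gamma)}{\chi\nu},$$
and the lower bound follows from the AM–GM inequality.

(iii) By monotonicity in $s$ and (ii), $\Psi_\kappa(0,s)\ge\Psi_\kappa(0,s/25)\ge\sqrt{\nu s}/5$. Now use (i), (ii) and $\mu/2\le\nu\le\mu$. ∎

## III. Regret Lower Bound

For $C\le m\le N$, let $P_m$ be the following stationary adversary. The first request is uniform on $\{1,\dots,m\}$. Each later request repeats the previous one with probability $p$, and is otherwise a fresh uniform draw. For $\kappa=0$ this is the i.i.d. adversary of [1] on $m$ files.

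> **Theorem 1 (Regret Lower Bound).** For every $\varepsilon\in(0,1)$ there is $C_0$, depending only on $\varepsilon$, with the following property. If $C\ge C_0$, $\gamma\le1-\varepsilon$ and $\min\{S,T/\mu\}\ge C_0C$, then every policy $\sigma$ satisfies
> $$R_T(\sigma;S,\kappa)\ge(1-\varepsilon)\,T\,\Psi_\kappa(\gamma,s).$$
> This regret is forced by one of the adversaries $P_m$.

The error is multiplicative, although $\Psi_\kappa$ can be arbitrarily small for a fixed $C$. Our benchmark therefore cannot leave even a small part of its cache empty as a safety margin. We keep it exactly full by synchronizing its updates on a coarse grid.

We begin by showing that the locality in $P_m$ is just too weak to pay for a write.

**Lemma 2.** *Under $P_m$, every policy has $\mathbb E[L(y)+\kappa F(y)]\ge T(1-C/m)-\kappa$.*

*Proof.* Let $h_t=\mathbb E\langle x_t,y_t\rangle$, and let $f_t$ be the expected amount written in passing to $y_t$. Then $\mathbb E\langle x_{t-1},y_t\rangle\le h_{t-1}+f_t$, so for $t\ge2$,
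$$h_t\le p(h_{t-1}+f_t)+(1-p)C/m .$$
Also $h_1\le p+(1-p)C/m$. Summing and dividing by $1-p$ gives $\sum_t h_t\le\kappa\sum_t f_t+TC/m+\kappa$. ∎

Next we study one file in continuous time. Bursts of requests arrive as a Poisson process of rate one. Their sizes $D$ are i.i.d., with $\mathbb P(D>z)=p^{\lfloor z\rfloor}$ for $z\ge0$, so $\mathbb ED=\mu$ and $\mathbb ED^2\le2\mu^2$. For a set of times $I$ of length $|I|$, put
$$M(I)=\frac{\text{number of requests in }I}{\mu}-|I| .$$
A *plan* is a random finite union $I\subseteq[0,\tau]$ of disjoint closed intervals, possibly single points, during which the file is cached. It may depend on all bursts in $[0,\tau]$ and on independent randomness. We denote the number of intervals by $\#I$ and require $\mathbb E\#I<\infty$.

For given $a$ and $\lambda$, define on $[0,\lambda]$
$$g(d)=1-\frac{W_a(d)}{W_a(\lambda)},\qquad G(d)=\int_d^\lambda g(z)\,dz .\tag{3}$$

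**Lemma 3 (One File).** *Let $a\ge1$, $\lambda>0$ and $\Lambda=b+1/(aW_a(\lambda))$. Then*
$$\tau\Lambda-\frac\lambda\mu\ \le\ \max_I\ \mathbb E\Big[M(I)+b|I|-\frac\lambda\mu\#I\Big]\ \le\ \tau\Lambda .$$

*Proof.* Give the file an age $d\in[0,\lambda]$, initially $\lambda$. Between bursts the age grows at speed $\mu/a$ until it reaches $\lambda$. A burst changes it to $(d-D)^+$ and produces an overflow $(D-d)^+$. Let $X$ be the total overflow in $[0,\tau]$.

Over a closed interval $J$, the growth is at most $\mu|J|/a$ and the net decrease of the age is at most $\lambda$. So the overflow in $J$ is at least $\mu(M(J)+b|J|)-\lambda$. Equality holds if the age passes from $\lambda$ to $0$ without resting at $\lambda$.

In each excursion from $\lambda$ that has an overflow, select the interval from its first burst to its last overflow. These intervals attain equality and contain all the overflow. The maximum in the lemma therefore equals $\mathbb EX/\mu$.

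Extend $g$ by the value $1$ on negative arguments. At a burst, $G(d)$ plus the accumulated overflow increases by $\int_{d-D}^dg$. By (1), the mean increase is
$$\mu\,\mathbb E\,g(d-\zeta)=\mu\Big(1-\frac{W_a(d)-1}{aW_a(\lambda)}\Big).$$
Between bursts the same quantity decreases at rate $\mu g(d)/a$. This includes $d=\lambda$, where $g=0$. The net drift is thus the constant $\mu\Lambda$. Since $G$ starts at zero and stays in $[0,\lambda]$, we get $\mu\tau\Lambda-\lambda\le\mathbb EX\le\mu\tau\Lambda$. ∎

We now replace the prices by constraints, and restrict updates to a grid whose size does not depend on $s$ or $\kappa$.

**Lemma 4 (Block Plan).** *Let $\alpha,\gamma\in(0,1)$ and $q=\mu s\in(0,1]$. Put $\tau=1/(\alpha q)$ and $K=\lceil144\alpha^{-12}\rceil$. Split $[0,\tau]$ into $K$ equal blocks, and let $\xi_k$ be the value of $M$ on block $k$. There are random variables $U_1,\dots,U_K\in\{0,1\}$, with a common mean at least $\gamma$, such that*
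$$\mathbb E\sum_{k\ge2}(U_k-U_{k-1})^+\le\frac1\alpha+1,\qquad \mathbb E\sum_kU_k\xi_k\ge\tau\Psi_\kappa(\gamma,s)-6\alpha\sqrt\tau .$$

*Proof. Duality.* Consider maximizing $\mathbb EM(I)$ subject to $\mathbb E|I|\ge\gamma\tau$ and $\mathbb E\#I\le q\tau+1$. The attainable triples $(\mathbb EM(I),\mathbb E|I|,\mathbb E\#I)$ form a convex set, because plans can be randomized. The objective is at most $\tau$, and the plan $[0,\tau]$ satisfies both constraints strictly. By Lagrange duality, there are $b,\lambda\ge0$ for which the optimal value equals
$$\sup_I\ \mathbb E\Big[M(I)+b(|I|-\gamma\tau)-\frac\lambda\mu(\#I-q\tau-1)\Big].$$
In each of three cases, this is at least $\tau\Psi_\kappa(\gamma,s)$:

- If $b<1$ and $\lambda>0$, Lemma 3 with $a=1/(1-b)$ gives at least $\tau(\Lambda-b\gamma+\lambda s)$, which is $\tau$ times the expression in (2).
- If $b<1$ and $\lambda=0$, the plan consisting of the burst instants gives $\tau(1-b\gamma)\ge\tau(1-\gamma)$.
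- If $b\ge1$, the plan $[0,\tau]$ gives at least $\tau(1-\gamma)$.

Fix a feasible plan with $\mathbb EM(I)\ge\tau\Psi_\kappa(\gamma,s)-\alpha\sqrt\tau$.

*Rounding.* Let $U_k=1$ if block $k$ meets $I$, and $U_k=0$ otherwise. This adds to $I$ at most $2\#I$ pieces, each an interval inside one block.

Put $\Delta=\alpha^2\sqrt\tau$ and $M_t=M([0,t])$. A *fall* is a subinterval of a block over which $M_t$ decreases by at least $\Delta$. Let $Z$ be the largest number of falls with disjoint interiors. Since $M_t$ has no downward jumps, a piece on which it loses more than $j\Delta$ contains $j$ such falls. Hence
$$\sum_kU_k\xi_k\ge M(I)-\Delta(2\#I+Z).\tag{4}$$

Let $\delta=\tau/K$, and let $\pi$ be the probability that a given block contains a fall. The process $Y_t=\sup_{r\le t}M_r-M_t$ grows at unit speed and jumps to $(Y_t-D/\mu)^+$ at rate one. Apply Taylor's theorem to $(z^+)^2$ and $(z^+)^3$, using $\mathbb E[D/\mu]=1$ and $\mathbb E[(D/\mu)^2]\le2$. It shows that the drifts of $Y_t^2$ and $Y_t^3$ are at most $2$ and $6Y_t$, respectively. Thus $\mathbb EY_t\le\sqrt{2t}$. Stopping when $Y$ reaches $\Delta$, or at time $\delta$, gives
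$$\pi\Delta^3\le6\int_0^\delta\sqrt{2t}\,dt\le6\delta^{3/2}.$$
By the choice of $K$, $\pi\le1/(2K)$. By the strong Markov property, a block contains $j$ falls with disjoint interiors with probability at most $\pi^j$. So $\mathbb EZ\le K\pi/(1-\pi)\le1$, and the expected loss in (4) is at most $\Delta(2/\alpha+3)\le5\alpha\sqrt\tau$.

*Symmetrization.* Relabel the blocks, together with their bursts and their $U_k$, by an independent uniform cyclic shift. The law of the burst process and the sum $\sum_kU_k\xi_k$ are unchanged. The $U_k$ now have a common mean, at least $\mathbb E|I|/\tau\ge\gamma$. There are still at most $\#I$ transitions from $0$ to $1$. ∎

*Proof of Theorem 1.* By Lemma 1(i) and monotonicity of the regret in $S$, we may assume $q=\mu s\le1$. Write $\Psi=\Psi_\kappa(\gamma,s)$, so that $\Psi\le2\sqrt q$. Fix $0<\alpha\le\min\{\varepsilon,1/4\}$. Below, $O(\cdot)$ hides absolute constants, and $C_0$ is taken large in terms of $\alpha$ only.

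*Step 1: choosing $m$.* Apply Lemma 4 with $\gamma'=\max\{\gamma,\alpha\}\in[\alpha,1-\alpha]$. By Lemma 1(i), $\Psi_\kappa(\gamma',s)\ge(1-\alpha)\Psi$. Since $\sqrt\tau\le\tau\sqrt q$,
$$\mathbb E\sum_kU_k\xi_k\ge\tau\big(\Psi-O(\alpha)\sqrt q\big).\tag{5}$$
Put $V_k=(1-3\alpha)U_k+3\alpha\gamma'\in[3\alpha^2,1-3\alpha^2]$. These variables have a common mean $\bar\gamma\ge\gamma'$, and $\mathbb E\sum_{k\ge2}(V_k-V_{k-1})^+\le1/\alpha-2$. Set $m=\lfloor C/\bar\gamma\rfloor$. Then
$$C\le m\le\min\{N,C/\alpha\},\qquad 0\le C/m-\bar\gamma\le1/m\le\alpha^2 .$$

*Step 2: an exactly full cache.* Give files $n=1,\dots,m$ independent copies of the burst process and of $(V_k)$. Let $\bar V_k=\frac1m\sum_nV_k^n$. Let $\mathcal G$ be the event that
$$\max_k|\bar V_k-\bar\gamma|\le\frac{\alpha^2}K\quad\text{and}\quad\sum_n\sum_{k\ge2}(V_k^n-V_{k-1}^n)^+\le m\Big(\frac1\alpha-\frac32\Big).$$
Each file contributes at most $K$ to the sum, and $K$ depends only on $\alpha$. By Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le\alpha^2/(2K)$ for large $C_0$.

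During block $k$, store the fraction
$$u_k^n=\frac Cm+(V_k^n-\bar V_k)\,\mathbf 1_{\mathcal G}$$
of file $n$. These fractions lie in $[0,1]$ and sum to $C$. The total amount written is at most $m(1/\alpha-3/2)+2\alpha^2m\le m/\alpha-C$.

Define the *surplus* of a schedule as its hits minus $C/m$ per request. Our schedule has surplus $\Gamma\mathbf 1_{\mathcal G}$, where
$$\Gamma=\mu\sum_{n,k}(V_k^n-\bar V_k)\,\xi_k^n .$$
Independence across files and $\mathbb E\xi_k=0$ give
$$\mathbb E\Gamma=\mu(m-1)(1-3\alpha)\,\mathbb E\sum_kU_k\xi_k .$$
Since $\mathbb E\xi_k^2\le2\tau/K$, we also have $(\mathbb E\Gamma^2)^{1/2}\le\mu m\sqrt{2K\tau}$. By Cauchy–Schwarz, discarding $\mathcal G^c$ costs at most $\alpha\mu m\sqrt\tau$. With (5), the expected surplus is at least $\mu m\tau(\Psi-O(\alpha)\sqrt q)$.

*Step 3: returning to slots.* Continue the burst processes beyond $\tau$ and list all requests in order. The bursts have independent uniform labels and geometric sizes, so this sequence has law $P_m$.

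The number $T'$ of requests in $[0,\tau]$ has mean $\mu m\tau$ and variance at most $2\mu^2m\tau$. Let $T_0=\lceil\mu m\tau\rceil$. Truncate the schedule to $T_0$ slots, or extend it with its last configuration. This adds no writes, and changes the expected surplus by at most
$$\mathbb E|T'-T_0|\le\mu\sqrt{2m\tau}+1\le\alpha\mu m\sqrt\tau .$$
Note that $sT_0\ge m/\alpha$. So on $T_0$ requests from $P_m$, the best schedule with at most $sT_0-C$ writes has expected surplus at least $T_0(\Psi-O(\alpha)\sqrt q)$.

*Step 4: concatenation.* We have $T_0\le2CT/(\alpha^2S)\le\alpha T$. Split the horizon into $\lfloor T/T_0\rfloor$ epochs of length $T_0$ and a remainder. By stationarity, Step 3 applies to each epoch. On the remainder, store $C/m$ of each of the $m$ files. Each junction costs at most $C$ writes, so the combined schedule always has at most $S$ writes. Its expected surplus is at least $T(\Psi-O(\alpha)\sqrt q)$.

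Now apply Lemma 2, noting that $\kappa\le qT/S\le\alpha T\sqrt q$. For an absolute constant $c\ge1$,
$$R_T(\sigma;S,\kappa)\ge T(\Psi-c\alpha\sqrt q).$$
By Lemma 1(iii), $\sqrt q\le8\Psi/\varepsilon$. Choosing $\alpha=\varepsilon^2/(8c)$ completes the proof. ∎

## IV. Renewal Mirror Ascent

The ages in Lemma 3 were a device for evaluating the clairvoyant. We now use them online, with the capacity constraint deciding how fast they grow.

### A. Algorithm Design and Properties

**Definition 2 (RMA).** Fix $a\ge1$ and $\lambda>0$, and let $g$ be given by (3). Each file has an age $d^n\in[0,\lambda]$, initially $\lambda$. In slot $t$:

1. Set $v_t^n=g(d^n)$, and cache $y_t=v_t/a+b\gamma\mathbf 1$.
2. Replace the age $d$ of the requested file by $(d-1)^+$.
3. Replace every $d^n$ by $\min\{d^n+\rho,\lambda\}$, where $\rho\ge0$ is the least value for which the new ages satisfy $\sum_ng(d^n)\le C$.

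Step 3 is well defined because $g$ is continuous and $g(\lambda)=0$. Both $v_t$ and $y_t$ belong to $\mathcal Y$. We call $v$ the *core* of RMA.

> **Theorem 2 (Regret of RMA).** For every request sequence and every schedule $u$,
> $$L(v)+\kappa F(v)\le a\big[L(u)+\lambda F(u)+\lambda C\big]+\frac T{W_a(\lambda)} .\tag{6}$$
> Consequently,
> $$R_T(\mathrm{RMA};S,\kappa)\le\lambda(S+C)+\frac T{aW_a(\lambda)}+b(1-\gamma)T .\tag{7}$$

*Proof.* Let $d$ be the age of the file requested in slot $t$, and let $d'=(d-1)^+$. Splitting the expectation in (1) at $\zeta=1$ gives
$$W_a(d)-1=\frac a\mu\int_{d'}^dW_a+p\,\big(W_a(d')-1\big).$$
Multiply by $\mu/W_a(\lambda)$ and put $e_t=\int_{d'}^d(1-g)\in[0,1]$. We obtain
$$1-g(d)+\kappa\big(g(d')-g(d)\big)=\frac1{W_a(\lambda)}+ae_t .\tag{8}$$
Step 3 only decreases the stored fractions. So the left side of (8) bounds the core's miss in slot $t$ plus the cost of passing to $v_{t+1}$.

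To bound $\sum_te_t$, consider the potential
$$\Phi=\sum_n\big(u^nd^n+G(d^n)\big)\ge0,$$
which starts at no more than $\lambda C$. It changes in three ways.

- A request for file $n$ changes it by $(1-u_t^n)(d-d')-e_t\le1-u_t^n-e_t$.
- Perform Step 3 continuously in $\rho$. Until the step ends we have $\sum_ng(d^n)\ge C$. The derivative of $\Phi$ is therefore $\sum_{n:\,d^n<\lambda}(u_t^n-g(d^n))\le C-\sum_ng(d^n)\le0$.
- Replacing $u_t$ by $u_{t+1}$ adds at most $\lambda\sum_n(u_{t+1}^n-u_t^n)^+$.

Hence $\sum_te_t\le L(u)+\lambda F(u)+\lambda C$, and summing (8) gives (6). Finally, $L(y)=L(v)/a+b(1-\gamma)T$ and $F(y)=F(v)/a$, which gives (7). ∎

Optimizing (7) gives $R_T^*\le T\Psi_\kappa(\gamma,(S+C)/T)$. Since $\Psi_\kappa(\gamma,cs)\le c\Psi_\kappa(\gamma,s)$ for $c\ge1$, we reach our main result.

> **Corollary 1 (Regret of Online Caching).** Under the conditions of Theorem 1,
> $$1-\varepsilon\ \le\ \frac{R_T^*(S,\kappa)}{T\,\Psi_\kappa(C/N,\,S/T)}\ \le\ 1+\frac CS .$$

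### B. Unknown Budget

As in [8], the tuning to $S$ can be removed by aggregation.

**Proposition 2.** *Given $T$ and $\kappa$, one policy has, for all $S\le T/\mu$ simultaneously, regret at most*
$$T\,\Psi_\kappa\big(\gamma,(S+2C)/T\big)+O\big(\sqrt{\mu CT}\,\log(2+S/C)\big).$$

*Proof.* For $j=1,\dots,T+1$, run a copy of RMA tuned so that (7), with budget $(j-1)C$, is within $1$ of its infimum. By (8), each copy's cost per slot lies in $[0,2]$.

Cache the average of their configurations under exponential weights, with prior proportional to $1/(j(j+1))$ and rate $\beta=1/\sqrt{\mu CT}$. The weighted cost exceeds that of copy $j$ by at most $\ln(j(j+1))/\beta+\beta T/2$ [17]. In one slot, each weight retains at least a fraction $e^{-2\beta}$ of its value, so reweighting adds at most $2\beta C$ writes. Take $j=\lceil S/C\rceil+1$. ∎

By Lemma 1(iii), the extra term is negligible when $S/C\to\infty$ and $\gamma$ stays away from $1$.

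### C. Performance and Relation to Other Policies

RMA writes only the requested file, and never more than the part that was just missed. Theorem 1 allows arbitrary prefetching, so prefetching does not improve the leading term of the regret. For $\kappa=0$, sampling whole files with marginals $y_t$ preserves the expected hits. In that case Corollary 1 also holds for randomized policies that cache whole files.

For $\lambda\le1$, a request resets the age to zero, and files are ranked by recency as in LRU. For large $\lambda$, the ages record request counts as in LFU. Taking $a=1$ and replacing $W_1(z)$ by its linear approximation $z/\nu$ gives OGA with $\eta=1/\lambda$, except that the requested coordinate is clipped before the projection. The next result shows when the linear rule is enough.

> **Corollary 2 (Slow Benchmarks).** Suppose that $C\to\infty$, $S/C\to\infty$ and $\mu S/T\to0$, with $\gamma$ bounded away from $1$. Then
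> $$R_T^*(S,\kappa)\sim\sqrt{\chi(\gamma)\,(2+4\kappa)\,ST}.$$
> If $C\le N/2$, then $\chi=1$, and OGA with $\eta=\sqrt{S/(\nu T)}$ attains this value.

*Proof.* Combine Corollary 1, Lemma 1(ii) and Proposition 1. ∎

Thus, for $\kappa=0$ and $C\le N/2$, OGA and a uniform i.i.d. adversary meet at $\sqrt{2ST}$, whereas their static bounds in [1], [2] differ by a constant factor. Outside this regime RMA can improve on Proposition 1. For example, with $\kappa=0$ and $S=T/4$, the choice $a=\lambda=1$ guarantees about $0.618\,T$, against $0.707\,T$.

## V. Priced and Limited Writes

### A. Competitive Ratio Versus Additive Loss

Suppose that the clairvoyant has no budget but pays $\lambda$ per write, much as in paging with rental [18]. By (6), the core of RMA is $a$-competitive up to a loss of $1/W_a(\lambda)$ per request, for every cache size. For no choice of the parameters can this loss be reduced.

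> **Theorem 3 (Exact Trade-off).** Fix $a\ge1$, $\lambda>0$, $\kappa\ge0$ and $r<1/W_a(\lambda)$. If $C$ and $N/C$ are large enough, no policy guarantees on all request sequences that
> $$\mathbb E[L(y)+\kappa F(y)]\le a\min_u\,[L(u)+\lambda F(u)]+rT+o(T).$$

*Proof.* Choose $\tau$ with $\lambda/(\mu\tau)<(1/W_a(\lambda)-r)/a$, and let $I$ be the plan constructed in Lemma 3. Put $\gamma_0=\mathbb E|I|/\tau$ and $s_0=\mathbb E\#I/(\mu\tau)$. The plan is empty with positive probability and has positive length with positive probability. So $0<\gamma_0<1$ and $s_0>0$.

Apply to $I$ the upper bound of Lemma 3 for every parameter pair, and the lower bound for $(a,\lambda)$. This gives
$$\Psi_\kappa(\gamma_0,s_0)\ \ge\ \frac{\mathbb EM(I)}\tau\ >\ \lambda s_0+\frac ra+b(1-\gamma_0).\tag{9}$$

Suppose the policy exists. Restrict it to $N'=\lfloor C/\gamma_0\rfloor$ files, and mix it with the uniform configuration using weights $1/a$ and $b$. For $S=s_0T$, the resulting regret is at most
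$$T\big(\lambda s_0+r/a+b(1-C/N')\big)+o(T).$$
As $C\to\infty$ we have $C/N'\to\gamma_0$, and $\Psi_\kappa$ is $1$-Lipschitz in its first argument. By (9), this contradicts Theorem 1 for large $C$ and $T$. ∎

For example, if a miss and a write each cost one unit for both sides, the large-cache cost of not knowing the future is exactly $e^{-1/2}$ per request.

### B. A Write Budget for the Policy

Now let the policy's writes be free, but limited to $B$ in expectation on every request sequence. Because Theorem 1 is uniform in $\kappa$, it shows that the smaller stepsizes of OGA are optimal too.

> **Corollary 3 (Optimality of Fixed Stepsizes).** Suppose that $C\le N/2$, $C\to\infty$, $S/C\to\infty$ and $\min\{B,T\}/S\to\infty$. Put $\eta=\min\{B/T,\sqrt{2S/T}\}$. Among policies with write budget $B$, the infimum of $R_T(\sigma;S,0)$ is
> $$(1+o(1))\Big(\frac S\eta+\frac{\eta T}2\Big),$$
> and OGA with stepsize $\eta$ attains it.

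*Proof.* The upper bound is Proposition 1. If $B\ge\sqrt{2ST}$, the lower bound is Corollary 2 with $\kappa=0$. Otherwise take $\kappa=ST/B^2-1/2>0$. Then $\mu S/T\le2S^2/B^2\to0$, so Corollary 2 gives
$$R_T(\sigma;S,0)\ge R_T^*(S,\kappa)-\kappa B\ge(1-o(1))\frac{ST}B+\frac B2 .\qquad∎$$

## VI. Conclusions

We determined the large-cache minimax regret against a moving benchmark. One renewal function describes both the clairvoyant's gain on random requests and the policy that limits the loss to that amount on all requests. OGA is the linear approximation of this policy, and it is optimal when the benchmark moves slowly and the cache holds at most half of the library.

Our upper bounds hold for all cache sizes. The lower bound is asymptotic, and its proof gives a large $C_0$. The exact regret for small caches, for file-dependent utilities, and for the bipartite networks of [1] is not settled here.
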